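# Transient Convergence of the Alternating Direction Method of Multipliers on Planted Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near the solution of a nondegenerate linear program, the Alternating Direction Method of Multipliers (ADMM) is a linear recurrence. We study the earlier stage, in which the active set is still changing. The programs have $n$ variables, a Gaussian constraint matrix with proportional dimensions, and an independently planted solution. Suppose the nonzero entries of the primal-dual solution are independent, have bounded second moments, and lie below $t$ with probability of order $t^\gamma$. We prove that ADMM, started at zero with a fixed penalty and no restarts, has root-mean-square error at most $k^{-1/\gamma}(\log k)^{O(1)}$ after $k\le n$ passes, with probability arbitrarily close to one. For smooth densities with $\gamma<2$ the exponent is sharp. A running mean of the iterates identifies the optimal basis after $n(\log n)^{O(1)}$ passes. By contrast, the linear recurrence of the optimal active set, run from the same point, has error at least of order $k^{-1/4}$. For $\gamma<4$, therefore, the changes of active set accelerate the method.

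**Keywords:** ADMM, linear programming, active set identification, random matrices.

**AMS Classification:** 65K05, 90C05, 60B20.

## 1 Introduction

ADMM is often stopped at moderate accuracy [6], when its asymptotic rate need not yet apply. We ask what governs its speed at that stage on the linear program (LP)

$$\min c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0,\qquad A\in\mathbb R^{m\times n}.\tag{1}$$

Boley [4] wrote ADMM for (1) as a matrix recurrence controlled by a vector of flags, which mark the active constraints. He showed that, for a unique and strictly complementary solution, the flags eventually stop changing and an eigenvalue then determines the rate. He left open how long the search for the flags lasts, and how the behavior of the method depends on intrinsic properties of the problem.

The final stage is now well understood in terms of principal angles [2, 8, 18]. For the earlier stage there are worst-case residual bounds [14], studies of slow regions [15], and identification bounds that deteriorate as the problem approaches degeneracy [9, 19]. Restarting improves the worst-case rate [1].

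Less is known about typical instances. State evolution describes a fixed number of iterations as $n\to\infty$ [3], and Hayakawa [13] gives a prediction of this kind for ADMM. For quadratics, average-case rates follow from the spectral density [21]. The closest result is due to Xiong [26]. On Todd's planted model [23] with a Gaussian matrix, the restarted primal-dual hybrid gradient method settles on the optimal basis in $\tilde O(n^{2.5})$ iterations.

We analyze unmodified ADMM on this model, with $m/n$ bounded away from $0$ and $1$. Let $\sigma_k$ be the root-mean-square error after $k$ passes from zero. Theorem 9 bounds the decrease of $\sigma_k$ in terms of the order statistics of an arbitrary nondegenerate planted solution. Suppose further that the nonzero entries of the solution are independent, with bounded second moments and distribution functions of order $t^\gamma$ near zero. Then the following hold with probability $1-\delta$, with constants depending on $\delta$ and the model but not on $n$ (Theorems 10 and 11).

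- For $2\le k\le n$ we have $\sigma_k\lesssim k^{-1/\gamma}(\log k)^{O(1)}$. During these passes the average flag changes $(\log k)^{O(1)}$ times.
- For every $k\ge n(\log n)^{O(1)}$, the mean of iterates $k,\dots,2k-1$ has the optimal flags.
- For smooth densities, $\gamma<2$, and each $k\le n/C$, we have $\sigma_k\gtrsim k^{-1/\gamma}$. This remains true with averaging, anchoring or restarts on a preset schedule.
- If the optimal flags are imposed from the start, the error at each $k\le n^2/C$ is $\gtrsim k^{-1/4}$.

In the standard case $\gamma=1$, ADMM therefore converges like $1/k$, up to logarithms, while it searches for the active set. Given that set in advance, it would converge no faster than $k^{-1/4}$. The exponent is set by the small entries of the solution, and having more of them makes the method faster.

The proof treats wrong flags as a forcing term in the final recurrence of [4]. Each wrong flag dissipates error. The difficulty is that the error depends on $A$ and might avoid the coordinates where flags change easily. We show that no trajectory can avoid them throughout a window of passes. The main tool is a restricted isometry property in coordinates and time jointly. Related properties appear for time-frequency matrices in [16] and for linear recurrent networks in [7].

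Unmarked norms are Euclidean or spectral. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Through Section 6.1, constants depend only on the parameter $\kappa$ below unless stated otherwise.

Section 2 derives the forced recurrence and Section 3 studies its spectrum. Section 4 supplies two probabilistic tools, which Section 5 applies to a window of passes. Sections 6 and 7 prove the upper and lower bounds, and Sections 8 and 9 give examples and conclusions.

## 2 ADMM as a Forced Matrix Recurrence

Fix $\kappa\in(0,\frac12]$ and let $\kappa n\le m\le(1-\kappa)n$. The entries of $A$ are independent standard Gaussians. Split the indices into the *blocks* $B=\{1,\dots,m\}$ and $B'=\{m+1,\dots,n\}$. Independently of $A$, choose $x^*\ge0$ with support $B$ and $s^*\ge0$ with support $B'$. Put $b=Ax^*$ and $c=s^*+A^\top y^*$ for any $y^*$. Almost surely, $x^*$ is the unique solution of (1) and $s^*$ is the unique optimal dual slack.

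Let $N$ be the orthogonal projector onto $\ker A$, and fix a penalty $\rho>0$. One pass of ADMM [4, 6] is

$$x=N(z-u)+h,\qquad z^+=\max(0,x+u),\qquad u^+=\min(0,x+u),$$

where $h=(I-N)x^*-Ns^*/\rho$. We start from a complementary pair $z\ge0\ge u$. Then $\xi=z+u$ determines the state and $z-u=|\xi|$, so

$$\xi_{k+1}=\tfrac12\big(\xi_k+(2N-I)|\xi_k|\big)+h.\tag{2}$$

The auxiliary vector of [4] is $|\xi_k|$, and the flags are the signs of $\xi_k$. The solution corresponds to $\xi^*=x^*-s^*/\rho$. Define

$$D=\operatorname{Diag}(\operatorname{sign}\xi^*),\qquad w=|\xi^*|,\qquad U=D(2N-I),\qquad M=\tfrac12(I+U).$$

The matrix $U$ is orthogonal, and $M$ is the operator of the final regime in [4]. The *error*, the *forcing* and the root-mean-square error are

$$e_k=D\xi_k-w,\qquad f_k=\max(0,-e_k-w),\qquad \sigma_k=\|e_k\|/\sqrt n=\|\xi_k-\xi^*\|/\sqrt n .$$

We write $v(i)$ for the entries of a vector $v$. The pair $(i,k)$ is called *wrong* if $e_k(i)\le-w(i)$. At every other pair the flag is optimal.

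**Lemma 1.**

*(a) $Dh=(I-M)w$ and $e_{k+1}=Me_k+Uf_k$.*

*(b) For any orthogonal $U$ and any vectors $e,f$, the vector $e^+=\frac12(I+U)e+Uf$ satisfies*
$$\|e^+\|^2+\|e^+-e\|^2=\|e\|^2+2\langle f,e+f\rangle .$$

*(c) $\langle f_k,e_k+f_k\rangle=-\langle w,f_k\rangle$, and hence $\|e_{k+1}\|^2\le\|e_k\|^2-2\langle w,f_k\rangle$.*

**Proof:** We have $h=x^*-Nw$ and $I-M=D(\frac12(I+D)-N)$, which gives the first identity. For the second, substitute $|\xi_k|=w+e_k+2f_k$ in (2). Part (b) is the parallelogram law for $e$ and $U(e+2f)$. Part (c) holds because $e_k+f_k=-w$ on the support of $f_k$. ∎

As motivation only, suppose the entries of $e_k$ had size $\sigma$ and random signs, independently of $w$. If a fraction $t^\gamma$ of the entries of $w$ lie below $t$, then $\langle w,f_k\rangle$ would be of order $n\sigma^{2+\gamma}$. Lemma 1(c) would then give $\sigma_k\lesssim k^{-1/\gamma}$. The next three sections provide a substitute for this independence.

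## 3 Spectral Properties

Put $p=\min(m,n-m)$ and $\beta=n-2p$. Let $\theta_1,\dots,\theta_p$ be the principal angles between $\mathbb R^B$ and $\ker A$.

**Lemma 2.** *We may write $U=QU_0Q^\top$ with $Q=\operatorname{Diag}(Q_1,Q_2)$, where $Q_1,Q_2$ are Haar orthogonal matrices on the two blocks, independent of each other and of the angles. For $j\le p$, the matrix $U_0$ rotates by $2\theta_j$ the plane spanned by the $j$-th coordinate vectors of the two blocks. It equals $-1$ on the other $\beta$ coordinates. The numbers $x_j=\sin^2\theta_j$ have joint density*

$$\varpi(x)\ \propto\ \prod_j x_j^{-1/2}(1-x_j)^{(\beta-1)/2}\prod_{i<j}|x_i-x_j|\qquad\text{on }(0,1)^p.$$

**Proof:** The form of $U_0$ is the CS decomposition [12]. The law of $U$ is invariant under conjugation by block diagonal orthogonal matrices, so $Q$ can be taken as stated. If $m\le n/2$, the $x_j$ are the eigenvalues of $A_BA_B^\top(AA^\top)^{-1}$, whose density is given in [20, Theorem 3.3.4]. Otherwise replace both subspaces by their orthogonal complements, which leaves $U$ unchanged. ∎

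We call these $p$ planes and $\beta$ lines the *modes*, and assign the angle $\pi/2$ to each line. On a mode with angle $\theta$, the matrix $M_0=\frac12(I+U_0)$ acts as multiplication by $\lambda_\theta=\frac12(1+e^{2\mathrm i\theta})$. Note that $|\lambda_\theta|=\cos\theta$ and $|1-\lambda_\theta|=\sin\theta$.

We need the small angles to be evenly spread at fine scales. For $\operatorname{Re}y>0$ define

$$\phi_\theta(y)=\frac{y}{y^2\cos^2\theta+\sin^2\theta},\qquad F(y)=\sum_{j\le p}\phi_{\theta_j}(y).$$

**Lemma 3.** *Let $T\ge1$, and let $\mathcal D_T$ be the disk $|1-y|\le1-1/T$.*

*(a) For each $y\in\mathcal D_T$, we have $\operatorname{Re}F(y)\asymp n$ except with probability $C\exp(-n^2/CT^2)$.*

*(b) The same holds for all $y\in\mathcal D_T$ at once, except with probability $CT^4\exp(-n^2/CT^2)$.*

*(c) For each $t\in(0,1]$, we have $\#\{j\le p:\sin\theta_j\le t\}\gtrsim nt$ except with probability $C\exp(-n^2t^2/C)$.*

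**Proof:** We bound the moments of a loop equation, following the method of [5].

a. Put $z=1-y$ and $\zeta=ze^{2\mathrm i\theta}/(2-z)$. Direct calculation gives

$$1+\frac{ze^{2\mathrm i\theta}}{1-z\lambda_\theta}=\frac{1+\zeta}{1-\zeta}=\phi_\theta+o_\theta,\qquad o_\theta=\frac{\mathrm i(1-y^2)\sin\theta\cos\theta}{y^2\cos^2\theta+\sin^2\theta}.\tag{3}$$

On $\mathcal D_T$ we have $(1+|\zeta|)/(1-|\zeta|)\le T$. So the squared modulus of (3) is at most $T$ times its real part. Averaging over $\pm\theta$ gives

$$|\phi_\theta|^2+|o_\theta|^2\le T\operatorname{Re}\phi_\theta,\qquad |\phi_\theta|\le T.\tag{4}$$

b. Regard $\phi$ and $o^2$ as functions of $x=\sin^2\theta$, and put

$$v(x)=\frac{(1-y^2)x(1-x)}{y^2(1-x)+x}.$$

These functions satisfy

$$\frac{v(x)-v(x')}{x-x'}=\phi(x)\phi(x')-1,\qquad \frac vx=\frac\phi y-1,\qquad \frac v{1-x}=1-y\phi,$$

as well as $(\phi-y)(\phi-1/y)=o^2$ and $v\phi'=\phi o^2$. With subscripts denoting evaluation at $x_j$, it follows that

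$$\frac2\varpi\sum_j\partial_j(v_j\varpi)=\sum_j\Big(2v_j'-\frac{v_j}{x_j}-\frac{(\beta-1)v_j}{1-x_j}\Big)+\sum_{i\ne j}\frac{v_i-v_j}{x_i-x_j}=P+\sum_jo_j^2,$$

where $P=F^2+\beta yF-m(n-m)$.

c. Multiply by $P^{q-1}\bar P^q\varpi$, for an integer $q\ge1$, and integrate by parts. The boundary terms vanish because $v(0)=v(1)=0$. By (4),

$$\mathbb E|P|^{2q}\le T\,\mathbb E\big[|P|^{2q-1}|F|\big]+4qT^2\,\mathbb E\big[|P|^{2q-2}\,|2F+\beta y|\,|F|\big].$$

Let $\mu=n^{-2}(\mathbb E|P|^{2q})^{1/2q}$. Since $(n+|F|)^2\lesssim n^2+|P|$, Hölder's inequality gives

$$\mu^2\lesssim (T/n)\,\mu(1+\mu)+q(T/n)^2(1+\mu).$$

Thus $\mu\lesssim\sqrt q\,T/n$ whenever the right side is small. Take $q$ to be a small multiple of $n^2/T^2$. For any fixed $\epsilon>0$, Markov's inequality gives $|P|\le\epsilon n^2$ except with probability $C\exp(-n^2/CT^2)$, where $C$ depends on $\epsilon$. (If $n/T$ is bounded, there is nothing to prove.)

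d. As a polynomial in $F$, $P$ has roots $F_\pm$ with product $-m(n-m)<0$. Their real parts therefore have opposite signs or both vanish. In the second case $\beta y$ is purely imaginary. On the disk $|1-y|\le1$ this forces $\beta y=0$, and then the roots are real and nonzero, a contradiction.

By compactness in $(y,m/n)$, we have $\pm\operatorname{Re}F_\pm\asymp n$. Since $\operatorname{Re}F\ge0$,
$$|F-F_+|=|P|/|F-F_-|\lesssim|P|/n.$$
Step c with $\epsilon$ small proves (a).

e. By (4) on $\mathcal D_{2T}$ and Cauchy's estimate, $|F'|\lesssim nT^2$ on $\mathcal D_T$. A net of $O(T^4)$ points gives (b).

For real $0<y\le t$, we always have $\phi_\theta(y)\le1/y$. If $\sin\theta>t$, we also have $\phi_\theta(y)\le(2y/t)\phi_\theta(t)$. So the count in (c) is at least $y\,(F(y)-2yF(t)/t)$. Take $y$ to be a small multiple of $t$ and use (a) twice. ∎

## 4 Two Probabilistic Tools

The first tool transfers quadratic estimates from Gaussian to Haar matrices. It is a second-order version of the polar decomposition argument in [24].

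**Lemma 4.** *Let $G$ be a standard Gaussian $d\times d$ matrix with $d\ge6$, and let $Q$ be its orthogonal polar factor, which is Haar distributed. There are $\alpha_1\ge\sqrt{d/3}$ and $\alpha_2\ge d/6$ such that, for every unit vector $u$,*

$$\mathbb E[G\mid Q]=\alpha_1Q,\qquad \mathbb E[Guu^\top G^\top-I\mid Q]=\alpha_2\,(Quu^\top Q^\top-I/d).$$

*The same holds with $G$ and $Q$ transposed.*

**Proof:** Write $G=QP$. The factor $P$ is independent of $Q$, and its law is invariant under orthogonal conjugation. Hence $\mathbb EP=\alpha_1I$ and $\mathbb E[Puu^\top P]=\alpha_2uu^\top+\alpha_3I$. Taking traces gives $\alpha_3=1-\alpha_2/d$, and the identities follow.

We have $\mathbb E\operatorname{tr}P^2=d^2$ and $\mathbb E\operatorname{tr}P^4=d^2(2d+1)$, so Hölder's inequality gives $\alpha_1^2\ge d^2/(2d+1)\ge d/3$. Finally, $\alpha_2+\alpha_3=\mathbb E(u^\top Pu)^2\ge\alpha_1^2$, so $\alpha_2\ge d/3-1$. ∎

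**Theorem 5** (Krahmer, Mendelson and Rauhut [16]). *Let $\mathcal A=-\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$. Let $\mathcal N(u)$ be its covering number at radius $u$ in the spectral norm, and put $\mathcal I=\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$. For a standard Gaussian vector $x$,*

$$\mathbb E\sup_{V\in\mathcal A}\big|\,\|Vx\|^2-\|V\|_F^2\,\big|\lesssim\mathcal I(\mathcal I+d_F).$$

**Proof:** Integrate the tail bound of [16, Theorem 3.1] and use the entropy bound (2.1) of that paper. ∎

## 5 The Recurrence over a Window of Passes

A *scale* is a number $T=2^\ell$ with $\ell$ an integer, $\ell\ge\ell_0$ and $\ell^8T\le n$. Here $\ell_0$ is a sufficiently large constant. Fix a scale and put $r=1-1/T$, so that $r^t\asymp1$ for $0\le t\le T$.

An *array* is a sequence $g=(g_0,\dots,g_{T-1})$ of vectors in $\mathbb R^n$. Inner products and the norms $\|g\|_1,\|g\|_2$ run over all $nT$ entries. Define

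$$\|g\|_*^2=\|g\|_2^2+\frac{\ell^8}{n}\|g\|_1^2,\qquad (Kg)_t=\sum_{s<t}M^{t-s-1}Ug_s,\qquad \Gamma(g)=\sum_tr^{2t}\langle g_t,\,g_t+(Kg)_t\rangle .$$

By Lemma 1(a), ADMM satisfies $e_t=M^te_0+(Kf)_t$. The restrictions $g_I$ of an array to disjoint time intervals $I$ satisfy

$$\sum_I\|g_I\|_*^2\le\|g\|_*^2.\tag{5}$$

**Lemma 6.** *For any orthogonal $U$, in any dimension, $\Gamma$ is positive semidefinite and*
$$\Big|\sum_tr^{2t}\langle g_t,M^tv\rangle\Big|^2\le2\,\Gamma(g)\,\|v\|^2\qquad\text{for all } g,v.$$

**Proof:** Apply Lemma 1(b) to $e=M^tv+(Kg)_t$ and $f=g_t$. Multiply by the decreasing weights $r^{2t}$ and sum over $t$. This gives
$$\|v\|^2+2\sum_tr^{2t}\langle g_t,M^tv\rangle+2\Gamma(g)\ge0$$
for every $v$. Both claims follow by scaling $v$. ∎

We now single out the small entries of $w$. Put

$$T'=\lfloor T/\ell^{20}\rfloor,\qquad \nu=\lceil\ell^{12}n/T'\rceil\asymp\ell^{32}n/T .$$

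Let $S$ consist of the indices of the $\nu$ smallest entries of $w$ in each block. Let $\Omega=S\times\{0,\dots,T'-1\}$, so that $|\Omega|\asymp\ell^{12}n$. Define

$$w_+(T)=\max_{i\in S}w(i),\qquad w_-(T)=\text{the }\lceil n/(\ell^9T)\rceil\text{-th smallest entry of }w.$$

Both have rank $n/T$ up to powers of $\ell$ (for $w_+$, within its block), and $w_-\le w_+$.

**Lemma 7.** *Except with probability $C\ell^{-2}$, the following hold for all arrays $g$ and all vectors $v$.*

*(a) $\Gamma(g)+\ell^8\|g\|_1^2/n\asymp\|g\|_*^2$.*

*(b) $\sum_{(i,t)\in\Omega}(M^tv)(i)^2\ge\ell^{12}\|M^{T'}v\|^2-\ell^{10}\|v\|^2$.*

*(c) $\big|\sum_{(i,t)\in\Omega}(M^tv)(i)\big|\le\ell^7\sqrt n\,\|v\|$.*

**Proof:** Since $n/T\ge\ell^8$, we may fix angles for which Lemma 3(b) holds. All expectations below are conditional on these angles and on $w$.

a. *The mean of $\Gamma$.* For a scalar sequence $x$, put

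$$\Gamma_\theta(x)=\sum_tr^{2t}x_t\Big(x_t+\sum_{s<t}\operatorname{Re}(\lambda_\theta^{t-s-1}e^{2\mathrm i\theta})\,x_s\Big).$$

This is the form $\Gamma$ for a plane rotation by $2\theta$, evaluated on $x$ times a fixed unit vector. It is therefore nonnegative. Expanding (3) in powers of $z$ and using Parseval's identity gives

$$\Gamma_\theta(x)=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_tr^tx_te^{\mathrm it\omega}\Big|^2\operatorname{Re}\phi_\theta(1-re^{\mathrm i\omega})\,d\omega .$$

Lemma 3(b) and the identity $\phi_{\pi/2}(y)=y$ now give

$$\sum_{j\le p}\Gamma_{\theta_j}(x)\asymp n\|x\|^2,\qquad 0\le\Gamma_{\pi/2}(x)\le2\|x\|^2.\tag{6}$$

For an array, let $\Gamma_\theta(g)$ be the sum of $\Gamma_\theta$ over its $n$ coordinate sequences. When we average $\Gamma(g)$ over $Q$, the terms coupling different coordinates vanish. A coordinate sequence $x$ in a block of size $d$ contributes
$$d^{-1}\Big(\sum_{j\le p}\Gamma_{\theta_j}(x)+(d-p)\Gamma_{\pi/2}(x)\Big).$$
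Hence

$$\mathbb E\,\Gamma(g)\asymp\|g\|_2^2.\tag{7}$$

b. *Reduction to Gaussians.* We have $\Gamma(g)=\Gamma^0(Q^\top g)$, where $\Gamma^0$ is the form for $U_0$ and is a sum over the modes. So $\Gamma-\mathbb E\Gamma$ is a sum of three parts. One is linear in the centered outer products of the individual columns of $Q_1$. Another is the same for $Q_2$. The third is bilinear in $(Q_1,Q_2)$.

Let $G=\operatorname{Diag}(G_1,G_2)$ have standard Gaussian blocks with polar factors $Q_1,Q_2$. Put $X(g)=\Gamma^0(G^\top g)-\mathbb E\Gamma^0(G^\top g)$. By Lemma 4, each part of $\Gamma-\mathbb E\Gamma$ is an $O(1/n)$ multiple of the conditional expectation, given $Q$, of the corresponding part of $X$.

The first two parts of $X(g)$ are the values of $X$ on the restrictions of $g$ to the two blocks, and the third is the remainder. Jensen's inequality therefore gives

$$\mathbb E\sup_{\|g\|_*\le1}|\Gamma(g)-\mathbb E\Gamma(g)|\lesssim\frac1n\,\mathbb E\sup_{\|g\|_*\le1}|X(g)|.\tag{8}$$

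Write $\Gamma^0(G^\top g)=\|V_gG\|^2$, where $V_g$ is linear in $g$ and acts on the vector of Gaussian entries. Different modes use different columns of $G$. So $V_g^\top V_g$ is block diagonal, and the diagonal block of a mode with angle $\theta$ has trace at most $\Gamma_\theta(g)$. Thus

$$\|V_g\|^2\le\max_\theta\Gamma_\theta(g)\le T\|g\|_2^2,\qquad \|V_g\|_F^2\lesssim n\|g\|_2^2 .$$

c. *Proof of (a).* We use Maurey's empirical method, as in [22]. The function $\theta\mapsto\Gamma_\theta(g)$ is a trigonometric polynomial of degree less than $2T$. By Bernstein's inequality, its maximum is at most twice its maximum over a fixed grid of $O(T)$ angles.

If $\|g\|_*\le1$, then $\|g\|_1\le R:=\sqrt n/\ell^4$. So $g$ is the mean of a random array that is either zero or has a single nonzero entry $\pm R$. Let $\hat g$ be the average of $L$ independent copies.

Each copy has size at most $R$ in the Euclidean seminorm $\Gamma_\theta^{1/2}$. Hence $\Gamma_\theta(g-\hat g)^{1/2}$ has mean at most $R/\sqrt L$. By the bounded differences inequality, it has Gaussian tails on that scale. Some realization therefore satisfies $\|V_g-V_{\hat g}\|\lesssim R\sqrt{\ell/L}$.

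There are at most $\binom{2nT+L}{L}$ realizations. Taking $L\asymp R^2\ell/u^2$ gives
$$\log\mathcal N(u)\lesssim n\ell^{-6}u^{-2}\qquad(u\le\sqrt T).$$
For $u\le1/T$ we use instead the volume bound $\log\mathcal N(u)\le nT\log(1+2\sqrt T/u)$. Together these give $\mathcal I\lesssim\sqrt n\,\ell^{-2}$.

By Theorem 5, the right side of (8) is $O(\ell^{-2})$. Markov's inequality and (7) prove (a).

d. *An auxiliary estimate.* For $a\in\mathbb R^n$, let $Y_a$ be the matrix with columns $M_0^ta$, $0\le t<T'$. We claim that $\mathbb E\|Y_a\|^2\lesssim n$ when $a$ is standard Gaussian.

We have $Y_a^\top Y_a=\sum_j\chi_jZ_j$, summed over all modes. The $\chi_j$ are independent chi-squared variables with one or two degrees of freedom, and $x^\top Z_jx=|\sum_tx_t\lambda_{\theta_j}^t|^2$. Clearly $0\preceq Z_j\preceq TI$. Lemma 6 on each mode, together with (6), gives $\|\sum_jZ_j\|\lesssim n$.

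For $\eta=1/(4T)$ we have $\log\mathbb Ee^{\eta\chi_jZ_j}\preceq4\eta Z_j$. The matrix Laplace transform bound [25, Theorem 3.6.1] then gives

$$\mathbb E\|Y_a\|^2\le\eta^{-1}\log\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\eta\chi_jZ_j}\Big)\lesssim T\ell+n\lesssim n .$$

e. *Proof of (b).* Write $v=Qa$ with $\|a\|\le1$. For fixed $a$, the sum in (b) has mean at least
$$(\nu/n)\sum_{t<T'}\|M_0^ta\|^2\ge\ell^{12}\|M_0^{T'}a\|^2.$$
Its deviation from the mean is linear in the centered outer products of the rows of $Q_1,Q_2$ indexed by $S$. By Lemma 4, the expected supremum of the deviation over $a$ is at most $O(1/n)$ times the corresponding Gaussian quantity, taken one block at a time.

In each block the Gaussian sum has the form $\|W_aG\|^2$. Here $W_a$ is linear in $a$, with
$$\|W_a\|\le\|Y_a\|\le\sqrt T,\qquad \|W_a\|_F^2\le\nu T'\lesssim\ell^{12}n.$$
The dual Sudakov inequality [17, §3.3] bounds the logarithm of the covering number of the Euclidean unit ball, at radius $u$ in any norm, by $C/u^2$ times the squared Gaussian mean of that norm. Step d therefore gives $\log\mathcal N(u)\lesssim n/u^2$. For $u\le1$ we use $\log\mathcal N(u)\le n\log(1+2\sqrt T/u)$.

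Hence $\mathcal I\lesssim\ell\sqrt n$. By Theorem 5, the expected supremum of the original deviation is $O(\ell^7)$. Markov's inequality proves (b).

f. *Proof of (c).* Let $g_t(i)=r^{-2t}$ on $\Omega$ and zero elsewhere. By (7), $\mathbb E\Gamma(g)\lesssim\ell^{12}n$. So $2\Gamma(g)\le\ell^{14}n$ except with probability $C\ell^{-2}$. Now apply Lemma 6. ∎

**Lemma 8.** *Suppose Lemma 7(a) holds. Then for all arrays $g,g'$:*

*(a) $\|\sum_t(M^\top)^tg_t\|+\|\sum_tM^tg_t\|\lesssim\|g\|_*$.*

*(b) $|\langle g,Kg'\rangle|\lesssim\ell\,\|g\|_*\|g'\|_*$.*

*(c) From any starting point, the forcing $f=(f_0,\dots,f_{T-1})$ of ADMM satisfies*

$$\|f\|_*\lesssim\|e_0\|+\frac{\ell^4\,(\|e_0\|^2-\|e_T\|^2)}{w_-\sqrt n}.$$

**Proof:**

(a) Apply Lemma 6 to the array $(r^{-2t}g_t)$ to bound the first sum. For the second, use $M=DM^\top D$ and the invariance of $\|\cdot\|_*$ under sign changes.

(b) Each pair $s<t$ is separated by the midpoint $\tau$ of exactly one dyadic interval containing both. Let $I^-$ and $I^+$ be the halves of that interval. Its contribution to $\langle g,Kg'\rangle$ is

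$$\Big\langle\sum_{t\in I^+}(M^\top)^{t-\tau}g_t,\ U\sum_{s\in I^-}M^{\tau-1-s}g'_s\Big\rangle .$$

By (a), this is $O(\|g_{I^+}\|_*\|g'_{I^-}\|_*)$. On each of the $\ell$ dyadic levels, sum using Cauchy–Schwarz and (5).

(c) Since $(Kf)_t=e_t-M^te_0$, Lemma 1(c) gives $\Gamma(f)\le-\sum_tr^{2t}\langle f_t,M^te_0\rangle$. Lemma 6 then gives $\Gamma(f)\le2\|e_0\|^2$.

At most $n/\ell^9$ pairs $(i,t)$ have $w(i)<w_-$. Use Cauchy–Schwarz on these pairs and Lemma 1(c) on the others:

$$\|f\|_1\le\sqrt{n/\ell^9}\,\|f\|_2+\frac{\|e_0\|^2-\|e_T\|^2}{2w_-}.$$

Insert both bounds in Lemma 7(a). The resulting term $O(\|f\|_2^2/\ell)$ is absorbed because $\ell\ge\ell_0$. ∎

## 6 Convergence Properties

### 6.1 An Arbitrary Planted Solution

The next theorem assumes nothing about the distribution of $w$. It says that every window of $T$ passes makes definite progress until the error is comparable, up to logarithms, to an entry of $w$ of rank about $n/T$.

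**Theorem 9.** *For every $\kappa$ and $\delta>0$ there is an $\ell_0$ with the following property. Fix any $w>0$ in the model of Section 2. With probability at least $1-\delta$ over $A$, for every scale $T=2^\ell$, every starting point and every $k\ge0$,*

$$\sigma_{k+T}\le\max\Big\{\ell^5w_+(T),\ \ \sigma_k-\frac{w_-(T)}{2\ell^4}\Big\}.$$

**Proof:** The failure probabilities in Lemma 7 are summable, so we may assume its conclusions at every scale. It suffices to treat $k=0$. Put $\varepsilon=\|e_0\|$ and suppose the inequality fails. Then

$$w_+<\frac{\varepsilon}{\ell^5\sqrt n},\qquad \varepsilon-\|e_T\|<\frac{w_-\sqrt n}{2\ell^4}\le\frac\varepsilon2.\tag{9}$$

a. *Some subwindow is nearly unforced.* By (9) and Lemma 8(c), $\|f\|_*\lesssim\varepsilon$. The window contains $\ell^{20}$ disjoint intervals of length $T'$. By (5), the restriction of $f$ to one of them has norm $O(\ell^{-10}\varepsilon)$.

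Shift time so that this interval starts at $0$. From now on, $f$ denotes that restriction and $v$ denotes the error at the start of the interval. For $0\le t\le T'$,

$$e_t=M^tv+(Kf)_t,\qquad \varepsilon/2\le\|e_t\|\le\varepsilon,\qquad \|f\|_*\lesssim\ell^{-10}\varepsilon .$$

Lemma 8(a) gives $\|(Kf)_{T'}\|\lesssim\|f\|_*$, so $\|M^{T'}v\|\ge\varepsilon/3$.

b. *The unforced error spreads over $S$.* Let $\psi_t(i)=(M^tv)(i)$ on $\Omega$ and zero elsewhere. Lemma 7(b) gives $\|\psi\|_2^2\gtrsim\ell^{12}\varepsilon^2$. By Lemma 8(a),

$$\|\psi\|_2^2=\sum_t\langle\psi_t,M^tv\rangle\lesssim\varepsilon\Big(\|\psi\|_2+\frac{\ell^4}{\sqrt n}\|\psi\|_1\Big).$$

The first term on the right can be absorbed. Hence $\|\psi\|_1\gtrsim\ell^8\varepsilon\sqrt n$.

c. *Much of it is negative.* By Lemma 7(c), the entries of $\psi$ sum to at most $\ell^7\varepsilon\sqrt n$. Let $g$ be the indicator of its negative entries. Then

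$$-\langle g,\psi\rangle\gtrsim\ell^8\varepsilon\sqrt n.\tag{10}$$

Since $g$ is supported in $\Omega$, we also have $\|g\|_*\lesssim\ell^{16}\sqrt n$.

d. *The contradiction.* By the definition of the forcing, $e_t\ge-w-f_t$. So on $\Omega$ we have $-\psi\le w_++f+Kf$. By (9) and Lemma 8(b),

$$-\langle g,\psi\rangle\le|\Omega|\,w_++C\ell\,\|g\|_*\|f\|_*\lesssim\ell^7\varepsilon\sqrt n .$$

This contradicts (10) when $\ell_0$ is large. ∎

### 6.2 A Random Solution: Power-Law Convergence

We say that $w$ *has exponent* $\gamma>0$ if its entries are independent of each other and of $A$, follow one fixed law in each block, have finite second moments, and satisfy $\mathbb P(w(i)\le t)\asymp t^\gamma$ for small $t$. This property does not depend on the fixed penalty $\rho$.

From here on, constants may also depend on these two laws, on $\delta$, and on the constant $R_0$ below. Exponents written $O(1)$ depend only on $\gamma$.

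**Theorem 10.** *In the model of Section 2, let $w$ have exponent $\gamma>0$. Fix $\delta,R_0>0$ and let $n$ be sufficiently large. With probability at least $1-\delta$, the following hold for every starting point with $\|\xi_0\|\le R_0\sqrt n$.*

*(a) For all $2\le k\le n$,*
$$\sigma_k\lesssim k^{-1/\gamma}(\log k)^{O(1)}.$$

*(b) For all $2\le k\le n$, at most $Cn(\log k)^{O(1)}$ pairs $(i,t)$ with $t<k$ are wrong. The same bound therefore holds for the total number of flag changes among these iterates.*

*(c) For all $k\ge Cn(\log n)^{O(1)}$, the mean $\frac1k\sum_{t=k}^{2k-1}\xi_t$ is positive on $B$ and negative on $B'$.*

**Proof:** We intersect a bounded number of events, each of which fails with probability a small multiple of $\delta$. The first is the event of Theorem 9.

The order statistics of $d$ uniform variables are distributed as $E_j/E_{d+1}$, where the $E_j$ are partial sums of independent standard exponentials. By the strong law, $\inf_jE_j/j>0$ and $\sup_jE_j/j<\infty$ almost surely. We may therefore assume that

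$$\#\{i:w(i)\le t\}\lesssim nt^\gamma\qquad\text{for all }t>0,\tag{11}$$

and that the $j$-th smallest entry of each block is $\lesssim(j/n)^{1/\gamma}$ for $j\le n/C$. We may also assume $\|w\|\lesssim\sqrt n$. In particular, after increasing $\ell_0$,

$$w_+(T)\lesssim(\ell^{32}/T)^{1/\gamma},\qquad w_-(T)\gtrsim(\ell^9T)^{-1/\gamma},\qquad w_{\min}:=\min_iw(i)\gtrsim n^{-1/\gamma}.$$

(a) Put $a=10+32/\gamma$. For $\ell_0$ large, Theorem 9 gives

$$\sigma_{k+T}\le\max\{\ell^aT^{-1/\gamma},\ \sigma_k-\ell^{-a}T^{-1/\gamma}\}.$$

Let $k_\ell$ be the first pass with $\sigma_k\le\ell^a2^{-\ell/\gamma}$. Since $\sigma_0\lesssim1$, we have $k_{\ell_0}\lesssim1$. From pass $k_{\ell-1}$, the next threshold is reached within $O(\ell^{2a})$ windows of length $2^\ell$. So $k_\ell\le C\ell^{2a}2^\ell$ at every scale, for some $C\ge1$.

Given $k\le n$, take the largest $\ell\ge\ell_0$ with $C\ell^{2a}2^\ell\le k$. Then $2^\ell$ is a scale, and the claim follows because $\sigma_k$ is nonincreasing. If there is no such $\ell$, then $k\lesssim1$ and the claim is trivial.

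(b) Consider a window whose length is a scale $T$ and which starts at pass $T$ or later. By (a), its initial error has norm $\varepsilon\lesssim\sqrt n\,\ell^{O(1)}T^{-1/\gamma}$. By Lemma 8(c), $\|f\|_*$ obeys a bound of the same form.

Let $g$ be the indicator of any $n$ wrong pairs in the window, if there are that many. Then $\|g\|_*\lesssim\ell^4\sqrt n$, and Lemma 8(a,b) gives

$$\sum_{i,t}g_t(i)\,w(i)\le-\langle g,e\rangle\lesssim\|g\|_*\big(\varepsilon+\ell\|f\|_*\big)\lesssim n\,\ell^{O(1)}T^{-1/\gamma}.$$

So fewer than $n$ wrong pairs have $w(i)$ above a threshold of order $\ell^{O(1)}T^{-1/\gamma}$. By (11), the window has only $O(n\ell^{O(1)})$ pairs with $w(i)$ at or below that threshold.

Now sum over the windows $[T,2T)$ for the scales $T\le k$. The first $2^{\ell_0}$ passes add $O(n)$ pairs. If $k$ exceeds twice the largest scale, then $\log n\lesssim\log k$, and $O(\log^8n)$ further windows of that length cover the remaining passes.

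(c) Let $H=A_B^{-1}A_{B'}$. Vectors $(x,H^\top x)$ lie in the row space of $A$, and vectors $(-Hx',x')$ lie in its kernel. Using $I-M=D(\frac12(I+D)-N)$, we obtain

$$Z:=(I-M)^{-1}=\begin{pmatrix}I&-H\\H^\top&I\end{pmatrix},\qquad ZU=Z-2I .$$

Comparing eigenvalues shows that $H$ has singular values $\cot\theta_j$.

We may assume $\|A_B^{-1}\|\lesssim\sqrt n$ and $\|A\|\lesssim\sqrt n$ [10], so that $\|H\|\lesssim n$. By Lemma 3(a), we may assume $F(y)\lesssim n$ at $y=(\log n)/n$. Then

$$\|H\|_F^2\le\sum_{j\le p}\sin^{-2}\theta_j\le(1+y^2\|H\|^2)\,F(y)/y\lesssim n^2\log n .$$

The left and right singular vectors of $H$ are independent Haar frames. With probability $1-O(1/n)$, all their entries are $O(\sqrt{\log n/n})$. Each row and column of $H$ then has norm $O(\sqrt n\log n)$. Each row of $H$ also has a uniformly distributed direction, so with probability $1-O(1/n)$ all entries of $H$ are $O(\log^2n)$.

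Let bars denote means over $k\le t<2k$. Lemma 1 gives

$$\bar e=(Z-2I)\bar f+Z(e_k-e_{2k})/k,\qquad \|\bar f\|_1\le\frac{\|e_k\|^2}{2k\,w_{\min}} .$$

For $k\ge n$, part (a) gives $\|e_k\|\le\|e_n\|\lesssim n^{1/2-1/\gamma}(\log n)^{O(1)}$. Therefore

$$\|\bar e\|_\infty\lesssim\frac nk\,(\log n)^{O(1)}\,n^{-1/\gamma}.$$

This is less than $w_{\min}$ for the stated $k$, and then $D\bar\xi=w+\bar e>0$. ∎

## 7 Lower Bounds and Limits on Acceleration

A *preset scheme* starts at a fixed $\xi_0$. It takes $\xi_{k+1}$ to be a convex combination of $\xi_0,\dots,\xi_k$ and their images under the map (2), with weights chosen in advance. ADMM is such a scheme. So are its anchored (Halpern) and averaged versions, with restarts at prescribed passes.

Call $w$ *smooth* if each of its two laws has a density $t^{\gamma-1}\varrho(t)$, where $\varrho$ is positive and $C^1$ on $[0,\infty)$ and $\varrho'/\varrho$ has finite second moment under that law.

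**Theorem 11.** *In the model of Section 2, let $w$ have exponent $\gamma$. Fix $\delta>0$ and let $n$ be sufficiently large.*

*(a) Suppose $w$ is smooth and $\gamma<2$. For each preset scheme and each $1\le k\le n/C$, we have $\sigma_k\gtrsim k^{-1/\gamma}$ with probability at least $1-\delta$.*

*(b) Consider the unforced recurrence $e_{k+1}=Me_k$, started from $\xi_0=0$. For each $1\le k\le n^2/C$, its error satisfies $\|e_k\|/\sqrt n\gtrsim k^{-1/4}$ with probability at least $1-\delta$.*

**Proof:** We begin with (b). By Lemma 3(c), we may assume that $d\gtrsim n/\sqrt k$ planes have $\sin^2\theta_j\le1/(2k)$. On these planes $|\lambda_{\theta_j}|^{2k}\ge1/2$.

Their span contains a uniformly random $d$-dimensional subspace of $\mathbb R^B$, independent of $w$. With the required probability, the squared projection of $e_0=-w$ onto that subspace is $\gtrsim(d/m)\|w_B\|^2\gtrsim d$. This proves (b).

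For (a) we use a small-ball form of the van Trees argument [11].

a. Fix $A$ and regard $e_k$ as a function of $w$. The map (2) is nonexpansive in $\xi$. By induction and Lemma 1(a),

$$\|\xi_k(w)-\xi_k(w')\|\le k\,\|(I-M)(w-w')\| .$$

Let $V$ be the span of the invariant planes of $M$ with $\sin\theta_j\le1/(2k)$. By Lemma 3(c), we may assume $\dim V\gtrsim n/k$. If $w-w'\in V$, then

$$\|e_k(w)-e_k(w')\|\ge\tfrac12\|w-w'\|.\tag{12}$$

b. Let $\tau=(\epsilon/k)^{1/\gamma}$ for a small constant $\epsilon$. Mark each index $i$ independently with probability $1-\min(1,w(i)/\tau)^2$. The expected number of marks is $O(\epsilon n/k)$, so we may assume there are at most $\frac12\dim V$.

Condition on the marked set and on the marked entries of $w$. Let $V'$ consist of the vectors in $V$ that vanish on the marked set. Its dimension is $d\gtrsim n/k$.

c. The unmarked entries are independent, with densities proportional to $\min(1,t/\tau)^2t^{\gamma-1}\varrho(t)$. Extended by zero, these densities are absolutely continuous on $\mathbb R$. Since $\gamma<2$, their Fisher informations are at most

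$$J\lesssim1+\max_i\mathbb E\big[\max(w(i),\tau)^{-2}\big]\lesssim\tau^{\gamma-2}.$$

Let $\pi$ be their joint density, and let $\nabla'$ denote the gradient along $V'$. The scores are independent and centered, so $\int\|\nabla'\pi\|\le\sqrt{dJ}$.

d. By (12), on each coset of $V'$ the set $\{\|e_k\|\le R\}$ lies in a ball of radius $4R$. Let $X$ be the projection of the coset onto this ball, minus the center of the ball. Then $\|X\|\le4R$, and $\operatorname{div}X$ equals $d$ inside the ball and is nonnegative outside. Integrating by parts on the coset gives

$$d\int_{\rm ball}\pi\le\int\pi\operatorname{div}X\le4R\int\|\nabla'\pi\| .$$

Integrate over the cosets. The conditional probability that $\|e_k\|\le R$ is at most $4R\sqrt{J/d}\lesssim R/(\tau\sqrt n)$. Take $R$ to be a small multiple of $\tau\sqrt n$. ∎

## 8 Examples

**Example 1.** Let the nonzero entries of $x^*$ and $s^*$ be absolute values of independent standard Gaussians, as is customary in Todd's model [23, 26]. Then $w$ is smooth with $\gamma=1$. From $\xi_0=0$, for each $2\le k\le n/C$ and with probability at least $1-\delta$,

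$$\frac1k\lesssim\sigma_k\lesssim\frac{(\log k)^{O(1)}}k .$$

After $n/C$ passes the error is $n^{-1+o(1)}$. With the optimal flags imposed, it would still be at least of order $n^{-1/4}$.

By Lemma 3(c), the spectral radius of $M$ is $1-O(n^{-2})$. The asymptotic rate of the final regime thus corresponds to at least order $n^2$ passes per digit. The running mean reveals the optimal basis after only $n(\log n)^{O(1)}$ passes.

**Example 2.** Keep the same matrix, and draw the nonzero entries from the gamma law with shape $1/10$. The smallest entry of $w$ is now of order $n^{-10}$, so identification bounds that grow with its reciprocal become enormous. The matrix $M$ is unchanged.

Here $w$ is smooth with $\gamma=1/10$. So the error is $k^{-10}$ up to logarithms for $k\le n/C$, and the running mean still reveals the basis after $n(\log n)^{O(1)}$ passes. The two examples show that the spectrum of the final regime does not determine the transient rate.

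## 9 Conclusions

On planted Gaussian LPs with proportional dimensions, the search for the active set has a rate of its own. For smooth solutions with exponent $\gamma<2$, this rate is $k^{-1/\gamma}$ up to logarithms during the first $n/C$ passes. It is faster than that of the linear recurrence to which the search leads. In this range, preset averaging, anchoring and restarts can improve the distance to the solution by at most logarithmic factors.

The analysis has three limits. First, the powers of the logarithms are large and have not been optimized, so the bounds identify exponents and are not numerical predictions. Second, Theorem 10(c) concerns a running mean. We have not shown that the flags of the individual iterates stop changing within the same time. Third, the proof uses the rotation invariance of $A$ and its independence from the solution. Theorem 9 uses them only through Lemma 7, so proving that lemma for other matrices would extend the convergence bound to them.
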